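# Functional Additive Models with Dependent Scores: Consistency Under Minimal Moments and Minimax Rates Under Misspecification

Claude

*Autonomous unpublished manuscript*

The functional additive model expresses the mean of a scalar or functional response as a sum of functions of the principal component scores of a predictor curve. The consistency theory of Müller and Yao (2008) assumes independent scores, smooth components, score densities and fourth moments. We study a smoothing spline estimator that uses all scores with simple eigenvalues and penalizes each through the estimated spacing of its eigenvalue.

For fully or densely observed curves, it predicts consistently whenever the model holds and predictor and response have finite variance. With slightly more than two moments of the predictor, it is consistent for the best additive predictor even if the model fails. It then also recovers every component whose score has maximal correlation below one with additive functions of the other scores. These results need no independence, score densities or smoothness of components. The extra moments are unnecessary for pairwise independent scores with simple eigenvalues, but in general no estimator of the components can do without them.

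For fully observed curves, we find the minimax rate for the best additive predictor over classes defined by an approximation condition. In the smoothest class, with four moments, this rate is $n^{-1/4}$. If the model is correct and the conditional variance is bounded, $n^{-2/5}$ is attained.

KEY WORDS: Additive model; Eigenvalue spacing; Functional principal component; Minimax rate; Misspecification; Universal consistency.

## 1. INTRODUCTION

Müller and Yao (2008) introduced the functional additive model (FAM), in which the regression of a response $Y$ on a random curve $X$ is a sum of functions $f_k$ of the functional principal component (FPC) scores $\xi_k$. When the scores are independent, each $f_k$ is a marginal regression and can be fitted by a univariate smoother. Their Theorems 1 and 2 show that the resulting components and predictions are consistent. Besides independence, the proofs use score densities, twice differentiable components and fourth moments. The tuning parameters must obey conditions that involve the unknown eigenvalue spacings and derivatives.

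Later work has relaxed independence while retaining regularity conditions. Zhu, Yao, and Zhang (2014) fitted a fixed number of smooth components by penalized least squares. Han, Müller, and Park (2018) and Jeon and Van Bever (2022) used smooth backfitting, also for a fixed number of scores, under conditions on their densities. Wong, Li, and Zhu (2019) let the number of scores grow under conditions on eigenvalue decay and spacing. Recent rate results for many additive components concern scores in a fixed basis (Jiao and McKeague 2026) or observed covariates with a joint density bounded above and below (Ferrere, Gamboa, and Loubes 2026).

We ask which assumptions consistency actually requires, when there are infinitely many scores and the eigenfunctions are unknown. For prediction in a correct model, second moments suffice. For components that are separated from the others, and for the best additive predictor, any prescribed strengthening of the second moment of $X$ suffices. We prove that some strengthening is necessary for the components when the scores may be dependent. We also determine the minimax rate for the best additive predictor without assuming that the model holds. To our knowledge, the moment threshold and this rate are new.

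The main device is to weight each score by the distance from its eigenvalue to the rest of the spectrum. Individual eigenfunctions are unstable, but the weighted family of all nonlinear score features is a Lipschitz function of the covariance operator. This removes the need for a truncation point.

Several ingredients are borrowed. The best additive approximation is the target in Stone (1985), and angle conditions for a single component appear in Wahl (2014). Christmann and Hable (2012) proved consistency of additive kernel methods for observed covariates. Bing, He, and Wang (2025) controlled kernel ridge regression with predicted inputs through the error in the kernel features. Eigenvalue-dependent weights have been used to stabilize graph eigenvector features (Huang et al. 2024). Our auxiliary lemmas adapt arguments of Davis and Kahan (1970), Wedin (1973), Bousquet and Elisseeff (2002), and Mourtada and Rosasco (2022). The impossibility proof uses rare, distant observations in the manner of Dembo and Peres (1994).

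Sections 2 and 3 describe the data and the model, Section 4 the estimator, and Section 5 the results. Section 6 discusses limitations. Assumptions are collected in the Appendix and proofs in the Supplement.

## 2. FUNCTIONAL PRINCIPAL COMPONENTS AND DATA

The predictor $X$ takes values in $H=L^2[0,1]$. The response $Y$ takes values in a separable Hilbert space $\mathbb Y$, such as $\mathbb R$ or $L^2(\mathcal T)$. Both have finite second moments. We write $\|Z\|_P=(E\|Z\|^2)^{1/2}$. For an estimator, this expectation is over a new subject, with the sample held fixed.

Let $X$ have mean $\mu$ and covariance operator $G$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary, with orthonormal eigenfunctions $\phi_k$. Set $\lambda_0=\infty$ and
$$\xi_k=\langle X-\mu,\phi_k\rangle,\qquad \delta_k=\min(\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1}),\qquad \mathcal K=\{k:\delta_k>0\}.$$
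The set $\mathcal K$ indexes the simple positive eigenvalues. Their scores are determined, up to sign, by the law of $X$. Müller and Yao assume that the eigenvalues are simple.

There are $2n$ subjects. For each we have reconstructions $(\tilde X_i,\tilde Y_i)$ of $(X_i,Y_i)$, with errors
$$d_n=\|\tilde X-X\|_P,\qquad e_n=\|\tilde Y-Y\|_P .$$
For fully observed data, $d_n=e_n=0$. Appendix A.1 treats noisy measurements on a grid.

## 3. ADDITIVE MODELING WITH DEPENDENT SCORES

Let $\mathcal H_k$ be the space of centered, square integrable, $\mathbb Y$-valued functions of $\xi_k$. Let $\mathcal A$ be the closed linear span of the constants and all $\mathcal H_k$, $k\in\mathcal K$. Define $\mathcal A_{-k}$ in the same way, omitting $\mathcal H_k$.

Write $m=E(Y|X)$. The *best additive predictor* $m_{\mathcal A}$ is the orthogonal projection of $Y$ on $\mathcal A$. We say that *the FAM holds* if $m=m_{\mathcal A}$. This is the case whenever
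$$E(Y|X)=EY+\sum_{k\in\mathcal K}f_k(\xi_k)\tag{1}$$
with convergence in mean square.

The separation of the $k$th score from the others is
$$s_k=\inf\{\|g-a\|_P:\ g\in\mathcal H_k,\ \|g\|_P=1,\ a\in\mathcal A_{-k}\}\le1 .$$
Thus $s_k>0$ means that the maximal correlation between $\mathcal H_k$ and $\mathcal A_{-k}$ is below one. In that case $\mathcal A$ is the direct sum of these two spaces. We define $f_k(\xi_k)$ as the part of $m_{\mathcal A}$ in $\mathcal H_k$, which agrees with (1). The other scores may depend on one another in any way.

For pairwise independent scores, $s_k=1$ and $f_k(\xi_k)=E(Y|\xi_k)-EY$. More generally, suppose that the joint law of $\xi_k$ and the remaining scores dominates $c\,P_{\xi_k}\otimes\nu$ for some probability measure $\nu$. Then
$$s_k^2\ge c,\tag{2}$$
because $E\|g(\xi_k)-y\|^2\ge\|g\|_P^2$ for centered $g$ and every constant $y$.

For a functional response with eigenfunctions $\psi_l$, the components of Müller and Yao are $f_{kl}=\langle f_k,\psi_l\rangle$. Consistency for $f_k$ gives consistency for $f_{kl}$ with any consistent estimator of $\psi_l$.

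## 4. FITTING THE MODEL

Compute the sample mean $\hat\mu$ and sample covariance $\hat G$ from $\tilde X_{n+1},\dots,\tilde X_{2n}$. These yield $\hat\lambda_k$, $\hat\phi_k$, $\hat\delta_k$ and $\hat\xi_k(x)=\langle x-\hat\mu,\hat\phi_k\rangle$. For $i\le n$ put $\hat\xi_{ik}=\hat\xi_k(\tilde X_i)$.

Let $W$ be the Sobolev space on $\mathbb R$ with
$$\|g\|_W^2=\tfrac14\int(\|g\|^2+2\|g'\|^2+\|g''\|^2).$$
Its reproducing kernel is $\kappa(u,v)=(1+|u-v|)e^{-|u-v|}$. For $\gamma=\gamma_n>0$, let $(\hat g_k)$ minimize
$$\frac1n\sum_{i=1}^n\Big\|\tilde Y_i-g_0-\sum_{k\ge1}g_k(\hat\xi_{ik})\Big\|^2+\gamma\Big\{\|g_0\|^2+\sum_{k\ge1}\frac{\|g_k\|_W^2}{\hat\delta_k^2}\Big\},\tag{3}$$
where $g_0$ is constant and $g_k=0$ if $\hat\delta_k=0$. This is ridge regression with the kernel matrix $1+\sum_k\hat\delta_k^2\kappa(\hat\xi_{ik},\hat\xi_{jk})$, so it requires solving one linear system. The fitted predictor and components are
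$$\hat m(x)=\hat g_0+\sum_k\hat g_k\{\hat\xi_k(x)\},\qquad \hat f_k=\hat g_k-\frac1n\sum_{i=1}^n\hat g_k(\hat\xi_{ik}).$$
The predictor does not depend on the signs of the $\hat\phi_k$. To compare $\hat f_k$ with $f_k$, we take $\langle\hat\phi_k,\phi_k\rangle\ge0$.

## 5. THEORETICAL RESULTS

The assumptions are stated in Appendix A.2. In brief:

- (A1) requires second moments and vanishing reconstruction errors.
- (A2) requires that $\gamma\to0$ more slowly than $n^{-1}+d_n^2$.
- (B) requires pairwise independent scores with simple eigenvalues.
- (C) requires slightly more than two moments of $X$ and a matching choice of $\gamma$.

The error of a component is measured at both the true and the estimated score:
$$R_k=\|\hat f_k(\xi_k)-f_k(\xi_k)\|_P+\|\hat f_k\{\hat\xi_k(X)\}-f_k(\xi_k)\|_P .$$

**Theorem 1.** Assume (A1) and (A2), and let $k\in\mathcal K$.

(a) If (B) holds, or if (C) holds and $s_k>0$, then $R_k\xrightarrow{p}0$.

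(b) Assume (B). Let $f_k$ be continuous at $x$, and let $\xi_k$ have a density that is continuous and positive at $x$. Put $w_i=(1-|\hat\xi_{ik}-x|/h)_+$, where $h\to0$ and $(n^{-1/2}+d_n+e_n)/h^2\to0$. Then
$$\frac{\sum_{i\le n}w_i\tilde Y_i}{\sum_{i\le n}w_i}-\frac1n\sum_{i\le n}\tilde Y_i\xrightarrow{p}f_k(x).$$

Part (b) gives the pointwise conclusion of Müller and Yao, for a local constant smoother, without derivatives or fourth moments.

**Theorem 2.** Assume (A1) and (A2).

(a) If the FAM holds, then $\|\hat m-m\|_P\xrightarrow{p}0$.

(b) If (B) or (C) holds, then $\|\hat m-m_{\mathcal A}\|_P\xrightarrow{p}0$, whether or not the FAM holds.

For dependent scores, the moment condition in Theorem 1 is the weakest possible.

**Theorem 3.** Consider fully observed data and the class of laws with the following properties: $X$ lies in a fixed plane, $E\|X\|^2<\infty$, $\lambda_1>\lambda_2>0$, $Y=m(X)\in[-1,1]$, the FAM holds, and $s_1>0$. No sequence of estimators $\tilde F_n$ satisfies $\|\tilde F_n(X)-f_1(\xi_1)\|_P\xrightarrow{p}0$ for every law in this class.

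Let $\ell\ge1$ be nondecreasing. Theorems 1 and 3 show that, for fully observed data, the separated components can be estimated consistently for all laws with $E\|Y\|^2<\infty$ and $E\{\|X\|^2\ell(\|X\|)\}<\infty$ *if and only if $\ell$ is unbounded*.

To state rates, define the approximation error
$$A(\gamma)=\inf_g\Big[\Big\|m_{\mathcal A}-g_0-\sum_{k\in\mathcal K}g_k(\xi_k)\Big\|_P^2+\gamma\Big\{\|g_0\|^2+\sum_{k\in\mathcal K}\delta_k^{-2}\|g_k\|_W^2\Big\}\Big].$$
Smooth compactly supported functions are dense in $L^2$ of any probability measure on $\mathbb R$. Hence $A(\gamma)\to0$ as $\gamma\to0$, for every law.

For $p>2$ and $0<\beta\le1$, let $\mathcal P(p,\beta,B)$ consist of all laws with
$$E\|X\|^p\le B,\qquad E\|Y\|^2\le B,\qquad A(\gamma)\le B\gamma^\beta\quad(0<\gamma\le1).$$
The last condition holds with $\beta=1$ if $m_{\mathcal A}$ has a representation whose penalty is at most $B$. Put $\epsilon_n=n^{-\min(1/2,\,1-2/p)}$, and let
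$$R=\|\hat m-m_{\mathcal A}\|_P+\sup_{k\in\mathcal K:\,s_k>0}s_kR_k .$$

**Theorem 4.** (a) Uniformly over laws with $E\|X\|^p\le B$ and $E\|Y\|^2\le B$, for $d_n,e_n\le1$ and $\gamma\ge(\epsilon_n+d_n)^2$,
$$R=O_p\{A(\gamma)^{1/2}+e_n+(\epsilon_n+d_n)\gamma^{-1/2}\}.$$

(b) Let the data be fully observed. With $\gamma=\epsilon_n^{2/(1+\beta)}$, we have $R=O_p(\epsilon_n^{\beta/(1+\beta)})$ uniformly over $\mathcal P(p,\beta,B)$. Conversely, if $B$ exceeds a constant depending on $p$, there is $c>0$ such that for all large $n$,
$$\inf_{\tilde m}\ \sup_{P\in\mathcal P(p,\beta,B)}\Pr\big\{\|\tilde m-m_{\mathcal A}\|_P\ge c\,\epsilon_n^{\beta/(1+\beta)}\big\}\ge c,$$
where the infimum is over all estimators.

(c) Let the data be fully observed and $\gamma=n^{-4/5}$. Uniformly over the laws in $\mathcal P(4,1,B)$ for which the FAM holds and $E(\|Y-m\|^2|X)\le B$, we have $R=O_p(n^{-2/5})$.

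For $p\ge4$ and $\beta=1$, the minimax rate in (b) is $n^{-1/4}$. This lower bound already holds for bounded $X$ and $Y$ with two well separated eigenvalues. It arises because an undetectable rotation of the eigenfunctions can turn part of an interaction into a smooth additive effect. In a correct model, part (c) gives the usual rate for one twice differentiable function, although infinitely many dependent components are fitted.

## 6. CONCLUDING REMARKS

Independence of the scores is not needed for consistent prediction in the FAM. For separated components, it can be exchanged for an arbitrarily small, prescribed gain in integrability.

The results have several limits.

- They concern the estimator (3), with sample splitting, rather than the sum of marginal smoothers.
- Convergence is in mean square over a new subject, except in Theorem 1(b).
- Sparse designs are not covered, and scores with tied eigenvalues are excluded from the additive space.
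- We do not claim that $s_k>0$ is necessary.
- The rate-optimal $\gamma$ depends on $p$, on $\beta$ and on whether the model holds. Adaptation is left open.

## APPENDIX: RECONSTRUCTION AND ASSUMPTIONS

### A.1 Noisy Discrete Measurements

Suppose that $X$ is measured on a grid that meets every interval of length $\Delta_n\to0$. The errors are centered, uncorrelated, independent of $X$ and of bounded variance. Suppose also that $E\{X(s)-X(t)\}^2\le C|s-t|^\alpha$ for some $\alpha>0$.

Average the measurements within bins of width of order $\Delta_n^{1/2}$. Each bin contains at least of order $\Delta_n^{-1/2}$ points, so $d_n^2=O(\Delta_n^{\alpha/2}+\Delta_n^{1/2})$. Functional responses are treated in the same way.

The single choice $\gamma=1/\log n+1/\log(1/\Delta_n)$ then satisfies (A2) for every $\alpha$. It also satisfies (C) whenever $E\|X\|^p<\infty$ for some $p>2$. The grid may become dense arbitrarily slowly.

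### A.2 Assumptions

(A1) $E\|X\|^2+E\|Y\|^2<\infty$. For each $n$, the quadruples $(X_i,Y_i,\tilde X_i,\tilde Y_i)$ are iid, and $d_n,e_n\to0$.

(A2) $\gamma\to0$ and $(n^{-1}+d_n^2)/\gamma\to0$.

(B) The positive eigenvalues are simple, and the scores are pairwise independent.

(C) $E\{\|X\|^2\ell(\|X\|)\}<\infty$ for a nondecreasing unbounded $\ell\ge1$, and $\gamma^{1/2}\min\{n^{1/4},\ell(n^{1/4})\}\to\infty$.

The iid sampling in (A1) is assumed throughout.

# Supplement

## 1. NOTATION AND AUXILIARY RESULTS

All norms of operators are Hilbert–Schmidt norms. Put $\varphi(u)=\kappa(u,\cdot)$. Then $\|\varphi(u)\|=1$ and
$$\|\varphi(u)-\varphi(v)\|^2=2\int_0^{|u-v|}te^{-t}\,dt\le(u-v)^2 .$$
For a nonnegative Hilbert–Schmidt operator $D$ on $H$, with eigenvalues $\lambda_k^D$, spacings $\delta_k^D$ and eigenfunctions $\phi_k^D$, define
$$\Phi_D(z)=\big(1,\ \delta_1^D\varphi(\langle z,\phi_1^D\rangle),\ \delta_2^D\varphi(\langle z,\phi_2^D\rangle),\dots\big)\in\mathbb F=\mathbb R\oplus W\oplus W\oplus\cdots .$$
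Telescoping gives $\sum_k\delta_k^D\le\lambda_1^D$, so $\|\Phi_D\|^2\le1+(\lambda_1^D)^2$.

Put $\Psi=\Phi_{\hat G}(\tilde X-\hat\mu)$ and $\Psi^\circ=\Phi_{\hat G}(X-\hat\mu)$. Problem (3) is the minimization of
$$n^{-1}\sum_{i\le n}\|\tilde Y_i-\theta\Psi_i\|^2+\gamma\|\theta\|^2$$
over Hilbert–Schmidt operators $\theta:\mathbb F\to\mathbb Y$. Its solution $\hat\theta$, with blocks $\hat\theta_k$, gives $\hat g_k=\hat\delta_k\hat\theta_k\varphi$ and $\hat m(X)=\hat\theta\Psi^\circ$. For a random element $Z$ of $\mathbb F$, write $|\theta|_Z^2=\|\theta Z\|_P^2+\gamma\|\theta\|^2$.

**Lemma 1.** If the signs are chosen so that $\langle\phi_k^{D'},\phi_k^D\rangle\ge0$, then
$$\sum_k(\delta_k^{D'}-\delta_k^D)^2\le9\|D'-D\|^2,\qquad \sum_k(\delta_k^{D'})^2\|\phi_k^{D'}-\phi_k^D\|^2\le8\|D'-D\|^2,\tag{4}$$
and for all $z,z'\in H$,
$$\|\Phi_{D'}(z')-\Phi_D(z)\|\le3(1+\|z\|)\|D'-D\|+\lambda_1^{D'}\|z'-z\|.\tag{5}$$

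*Proof.* Put $a_k=\lambda_k^{D'}-\lambda_k^D$ and $a_0=0$. The Hoffman–Wielandt inequality states that $\sum a_k^2\le\|D'-D\|^2$ (Bhatia and Elsner 1994). Since $|\delta_k^{D'}-\delta_k^D|\le|a_{k-1}|+|a_k|+|a_{k+1}|$, the first bound in (4) follows.

Next,
$$(D'-\lambda_k^{D'})\phi_k^D=(D'-D)\phi_k^D-a_k\phi_k^D .$$
The left side has norm at least
$$\delta_k^{D'}\big(1-\langle\phi_k^{D'},\phi_k^D\rangle^2\big)^{1/2}\ge\delta_k^{D'}\|\phi_k^{D'}-\phi_k^D\|/\sqrt2 .$$
Summing squares gives the second bound.

Finally, the $k$th block of the difference in (5) has norm at most
$$|\delta_k^{D'}-\delta_k^D|+\delta_k^{D'}\big(\|z\|\,\|\phi_k^{D'}-\phi_k^D\|+\|z'-z\|\big).$$
Minkowski's inequality gives (5). ∎

**Lemma 2.** Let $(Z_i,V_i)$ be iid copies of $(Z,V)\in\mathbb F\times\mathbb Y$, with $\|Z\|^2\le L$ and $\|V\|_P<\infty$. Put $t=L/(n\gamma)$ and $F(\theta)=\|V-\theta Z\|_P^2+\gamma\|\theta\|^2$. Let $\theta_*$ minimize $F$, and let $\check\theta$ minimize its empirical version. Then
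$$EF(\check\theta)\le(1+2t)^2F(\theta_*),\qquad E|\check\theta-\theta_*|_Z^2\le4t(1+t)\|V\|_P^2 .$$

*Proof.* Let $\theta^-$ minimize $\sum_{i\ge2}\|V_i-\theta Z_i\|^2+n\gamma\|\theta\|^2$. Put $r=V_1-\check\theta Z_1$ and $\rho^2=E\|r\|^2$. The normal equations give
$$(\check\theta-\theta^-)\Big(\sum_{i\ge2}Z_i\otimes Z_i+n\gamma\Big)=r\otimes Z_1 .$$
Hence $\|(\check\theta-\theta^-)z\|\le t\|r\|$ whenever $\|z\|^2\le L$.

The residuals $V-\theta^-Z$ and $V_1-\theta^-Z_1$ have the same law. Two applications of the triangle inequality therefore give $E\|V-\check\theta Z\|^2\le(1+2t)^2\rho^2$. By symmetry and the minimizing property, $\rho^2+\gamma E\|\check\theta\|^2\le F(\theta_*)$. This proves the first claim.

The second follows from $F(\theta)-F(\theta_*)=|\theta-\theta_*|_Z^2$ and $F(\theta_*)\le\|V\|_P^2$. ∎

**Lemma 3.** Under (A1), $\|\hat\mu-\mu\|=O_p(n^{-1/2}+d_n)$ and $\|\hat G-G\|\xrightarrow{p}0$. Moreover:

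(i) Under (C), $\|\hat G-G\|=O_p\{n^{-1/4}+1/\ell(n^{1/4})+d_n\}$.

(ii) If $E\|X\|^p\le B$ and $d_n\le1$, then $\|\hat G-G\|=O_p(\epsilon_n+d_n)$, uniformly.

(iii) Under (B), the operator $D_n=\sum_k(n^{-1}\sum_{i>n}\xi_{ik}^2)\phi_k\otimes\phi_k$ satisfies $\|\hat G-D_n\|=O_p(n^{-1/2}+d_n)$ and $\|D_n-G\|\xrightarrow{p}0$.

*Proof.* The bound for the mean is immediate. By the Cauchy–Schwarz inequality, replacing $\tilde X_i$ by $X_i$ changes $\hat G$ by $O_p(d_n)$. Replacing the sample mean by $\mu$ costs a further $O_p(n^{-1/2})$. Truncation at any $T>0$ gives
$$E\Big\|\frac1n\sum_{i>n}X_i\otimes X_i-E(X\otimes X)\Big\|\le\Big\{\frac{E\|X\|^4 1(\|X\|\le T)}n\Big\}^{1/2}+2E\|X\|^21(\|X\|>T).$$
Taking $T=n^{1/4}$ proves convergence and (i). Taking $T=n^{1/p}$ proves (ii) for $p\le4$, and the case $p>4$ follows from $p=4$.

Under (B), $E(\xi_j\xi_k)^2=\lambda_j\lambda_k$ for $j\ne k$. Therefore
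$$E\Big\|\frac1n\sum_{i>n}(X_i-\mu)\otimes(X_i-\mu)-D_n\Big\|^2=\frac1n\sum_{j\ne k}\lambda_j\lambda_k\le\frac{(\operatorname{tr}G)^2}n .$$
Also $E\|D_n-G\|\le\sum_kE|n^{-1}\sum_{i>n}\xi_{ik}^2-\lambda_k|\to0$, by the law of large numbers and dominated convergence. ∎

For the last lemma, let $D=G$, or let $D=D_n$ under (B). Put $\Phi=\Phi_D(X-\mu)$, and align the signs of $\phi_k^D$ with $\phi_k$ and those of $\hat\phi_k$ with $\phi_k^D$. In both cases, $\delta_k^D>0$ implies $\phi_k^D=\pm\phi_j$ for some $j\in\mathcal K$. Thus $\theta\Phi\in\mathcal A$ for every $\theta$. Define
$$A_D(\gamma)=\inf_\theta\{\|m_{\mathcal A}-\theta\Phi\|_P^2+\gamma\|\theta\|^2\},$$
so that $A_G=A$.

**Lemma 4.** Suppose that $\|\hat G-D\|=O_p(\epsilon)$, where $n^{-1/2}+d_n=O(\epsilon)$. Then
$$s_kR_k\le2\|\hat\theta\Phi-m_{\mathcal A}\|_P+\|\hat\theta\|\,O_p(\epsilon)\tag{6}$$
simultaneously for all $k\in\mathcal K$ with $s_k>0$ and $\phi_k^D=\phi_k$. If also $\epsilon^2\le\gamma$, then $\|\hat\theta\|=O_p(\gamma^{-1/2})$ and
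$$\max\{\|\hat\theta\Phi-m_{\mathcal A}\|_P,\ \|\hat m-m_{\mathcal A}\|_P\}\le A_D(\gamma)^{1/2}+e_n+O_p(\epsilon\gamma^{-1/2}).\tag{7}$$

*Proof.* Condition on the subjects $i>n$. By (5), both $\eta=\|\Psi-\Phi\|_P$ and $\|\Psi^\circ-\Phi\|_P$ are $O_p(\epsilon)$. The mean $\bar\Psi$ of $\Psi_1,\dots,\Psi_n$ then satisfies $\|\bar\Psi-E\Phi\|=O_p(\epsilon)$.

The function $g=\hat\theta_k(\Phi_k-E\Phi_k)$ lies in $\mathcal H_k$, and $\hat\theta\Phi-g\in\mathcal A_{-k}$. By the definition of $s_k$,
$$s_k\|g-f_k(\xi_k)\|_P\le\|\hat\theta\Phi-m_{\mathcal A}\|_P .$$
Moreover,
$$\hat f_k\{\hat\xi_k(X)\}=\hat\theta_k(\Psi_k^\circ-\bar\Psi_k),\qquad \hat f_k(\xi_k)=\hat\theta_k\{\hat\delta_k\varphi(\xi_k)-\bar\Psi_k\}.$$
By the preceding bounds and (4), each is within $\|\hat\theta\|O_p(\epsilon)$ of $g$, uniformly in $k$. This proves (6).

Comparison with $\theta=0$ gives $\gamma\|\hat\theta\|^2\le n^{-1}\sum\|\tilde Y_i\|^2=O_p(1)$. Let $\theta_0$ and $\theta_1$ be the population ridge solutions for $(\Phi,Y)$ and $(\Psi,\tilde Y)$, and put $h=\theta_1-\theta_0$. Their normal equations yield
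$$|h|_\Phi^2=E\langle\tilde Y-Y+\theta_1(\Phi-\Psi),\,h\Phi\rangle+E\langle\tilde Y-\theta_1\Psi,\,h(\Psi-\Phi)\rangle .$$
Both $\gamma^{1/2}\|\theta_1\|$ and $\|\tilde Y-\theta_1\Psi\|_P$ are at most $\|\tilde Y\|_P$, and $\|h\|\le\gamma^{-1/2}|h|_\Phi$. Hence
$$|\theta_1-\theta_0|_\Phi\le e_n+2\eta\gamma^{-1/2}\|\tilde Y\|_P .$$
Lemma 2, with $L=1+\hat\lambda_1^2=O_p(1)$, gives
$$|\hat\theta-\theta_1|_\Phi\le(1+\eta\gamma^{-1/2})\,|\hat\theta-\theta_1|_\Psi=O_p\{(n\gamma)^{-1/2}\}.$$
Since $Y-m_{\mathcal A}$ is orthogonal to every $\theta\Phi$, the operator $\theta_0$ attains $A_D(\gamma)$. The triangle inequality now bounds $\|\hat\theta\Phi-m_{\mathcal A}\|_P$ as in (7). Finally, $\|\hat m-\hat\theta\Phi\|_P\le\|\hat\theta\|\,\|\Psi^\circ-\Phi\|_P$. ∎

## 2. PROOFS OF THE THEOREMS

*Proof of Theorem 1.* (a) Under (C), apply Lemma 4 with $D=G$. By Lemma 3(i), we may take $\epsilon=o(\gamma^{1/2})$. Since $A(\gamma)\to0$, the right sides of (7) and (6) tend to zero in probability.

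Under (B), take $D=D_n$ and $\epsilon=n^{-1/2}+d_n$. By Lemma 3(iii) and (5), $\|\Phi_{D_n}(X-\mu)-\Phi_G(X-\mu)\|_P\xrightarrow{p}0$. For every fixed $\theta$, therefore,
$$A_{D_n}(\gamma)\le\|m_{\mathcal A}-\theta\Phi_G(X-\mu)\|_P^2+o_p(1).$$
The first term can be made arbitrarily small, so $A_{D_n}(\gamma)\xrightarrow{p}0$. The operator $D_n$ is diagonal in the $\phi_j$ and converges to $G$. Hence $\phi_k^{D_n}=\phi_k$ with probability tending to one, and Lemma 4 applies again.

(b) Keep $\epsilon=n^{-1/2}+d_n$. By (4) with the pair $(D_n,\hat G)$, and since $\hat\delta_k\xrightarrow{p}\delta_k>0$, we have $\|\hat\phi_k-\phi_k\|=O_p(\epsilon)$. Thus $n^{-1}\sum_i(\hat\xi_{ik}-\xi_{ik})^2=O_p(\epsilon^2)$.

Replacing $(\hat\xi_{ik},\tilde Y_i)$ by $(\xi_{ik},Y_i)$ changes $(nh)^{-1}\sum w_i\tilde Y_i$ and $(nh)^{-1}\sum w_i$ by $O_p\{(\epsilon+e_n)/h^2\}=o_p(1)$. After this replacement, their variances are $O\{(nh^2)^{-1}\}=o(1)$. Their means converge to $p_k(x)\{EY+f_k(x)\}$ and $p_k(x)$, where $p_k$ is the density of $\xi_k$. ∎

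*Proof of Theorem 2.* Part (b) is (7), in the two cases just treated.

For (a), put $\Phi=\Phi_G(X-\mu)$, and let $E_1$ denote expectation given the subjects $i>n$. Lemma 3 and (5) give $\|\Psi-\Phi\|_P\xrightarrow{p}0$. For any fixed $\theta$, Lemma 2 with $t=o_p(1)$ then yields
$$E_1\|\tilde Y-\hat\theta\Psi\|_P^2\le\|Y-\theta\Phi\|_P^2+o_p(1).$$
By (5), $\|\hat m-\hat\theta\Psi\|_P\le\hat\lambda_1d_n\|\hat\theta\|$. Also $E_1\|\hat\theta\|^2\le\|\tilde Y\|_P^2/\gamma$. By (A1) and (A2), the left side above may therefore be replaced by $E_1\|Y-\hat m\|_P^2$. Subtracting $\|Y-m\|_P^2$ gives
$$E_1\|\hat m-m\|_P^2\le\|\theta\Phi-m\|_P^2+o_p(1).$$
The first term can be made arbitrarily small because $m\in\mathcal A$. ∎

*Proof of Theorem 3.* Use orthonormal coordinates $x=(u,v)$ in the plane, and let $\pi(u,v)=(u,0)$. The response will be a deterministic label of $x$. Projections and inequalities between measures refer to their $x$-marginals. For a signed measure $N$ on pairs $(x,y)$, put $\|N\|_*=\int(1+\|x\|^2)\,d|N|$.

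Under $P_0$, let $u=\pm2$ with equal probabilities. Independently, let $v=0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and let $Y=v$. Call a law $P$ *regular* if

1. $X$ is symmetric about the origin and $Euv=0$;
2. $\pi P\le2P$;
3. $Y=h(v)$, where $h(0)=0$ and $|h|\le1$;
4. $\|P-P_0\|_*\le1/100$.

A regular law has scores $u$ and $v$, and $s_1^2\ge1/2$ by (2). It belongs to the class in the theorem, with $f_1=0$. It gives mass above $1/10$ to $x^*=(2,1)$, whose label is 1.

*Step 1: rotating the axes.* Let $P$ be regular, with strict inequality in property 4 and with finite support $\mathcal S$ not containing the origin. For small $\omega>0$, put
$$c=\cos\omega,\qquad \sigma=\sin\omega,\qquad u'=cu+\sigma v,\qquad v'=cv-\sigma u .$$
Let $\pi'$ be the orthogonal projection on the $u'$-axis. Let $O$ be uniform on $\{\pm(2,1),\pm(2,0)\}$, and set
$$\Lambda=\sum_{j\ge0}2^{-j}\{\pi'(\pi\pi')^jP+(\pi\pi')^{j+1}P\},\qquad N=P+qO+\omega^2\Lambda .$$
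As $\omega\to0$, we have $\int u'v'\,dP=-c\sigma(Eu^2-Ev^2)$ and $\int u'v'\,dO\to1$, while $\int u'v'\,d\Lambda$ stays bounded. So there is a positive $q=O(\omega)$ with $\int u'v'\,dN=0$. Let $P'$ be $N$ normalized. Its scores are $u'$ and $v'$.

Directly from the definitions,
$$\pi\Lambda\le2\Lambda,\qquad \pi O\le2O,\qquad \pi'\Lambda\le3\Lambda,\qquad \pi'O\le3\pi'P\le3\Lambda .$$
Hence $\pi P'\le2P'$, and $\pi'P'\le CP'$ for some finite $C$. By (2), $s_1>0$ under $P'$.

For $x\in\mathcal S$, give $\pi'x$ the label of $x$. Give all other new points the label 0. We choose $\omega$ so that

- the numbers $c^{2j}u'(x)$, for $x\in\mathcal S$ and $j\ge0$, are distinct and nonzero;
- no number $\sigma c^{2j}u'(x)$ is the $v$-coordinate of a point of $\mathcal S$.

Each excluded equality is a nontrivial analytic equation in $\omega$. In particular, $u'(x)=c^{2l}u'(\bar x)$ with $l\ge1$ is not an identity, because the right side has a multiple zero where $c=0$, while the left side has only simple zeros. Thus only countably many angles are excluded.

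The point $\pi'(\pi\pi')^jx$ has $u'$-coordinate $c^{2j}u'(x)$ and $v$-coordinate $\sigma c^{2j}u'(x)$. The point $(\pi\pi')^{j+1}x$ has $u'$-coordinate $c^{2j+2}u'(x)$ and $v$-coordinate 0. Under $P'$, therefore, the label is a function of $u'$, and it also satisfies property 3. So $P'$ belongs to the class in the theorem, with $f_1(\xi_1)=Y-EY$. Also $\|P'-P\|_*=O(\omega)$, and for small $\omega$ the value of $f_1(\xi_1)$ at $x^*$ is at least $0.99$.

*Step 2: restoring the axes.* Truncate $\Lambda$ at $j\le J$, and call the resulting measure $N_J$. It retains symmetry and properties 2 and 3, and $\int uv\,dN_J=O(\omega)$.

Add mass $q'$, spread uniformly over $\{\pm(T,\varsigma T),\pm(T,0)\}$ with label 0. Here $T$ exceeds all existing values of $|v|$, and $q'\ge0$ and the sign $\varsigma$ are chosen so that
$$\varsigma q'T^2/2=-\int uv\,dN_J .$$
Normalize to obtain $P''$. Then $\|P''-P\|_*=O(\omega)$, uniformly in $J$ and $T$. For small $\omega$, the law $P''$ satisfies the hypotheses of Step 1 and preserves the labels of $P$. As $J,T\to\infty$, it converges to $P'$ in total variation.

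*Step 3: iteration.* Suppose that $\tilde F_n$ is consistent on the class, with $n$ now denoting the total sample size. Start from $P_0$ and $n_0=1$. At stage $r$, apply Step 1 to $P_{r-1}$ to obtain $P_r'$. Take $\omega$ so small that both steps move the law by at most $2^{-r}/(100n_{r-1})$ in $\|\cdot\|_*$.

By consistency, there is $n_r>n_{r-1}$ such that the event $\{\tilde F_{n_r}(x^*)>1/2\}$ has probability at least $3/4$ under $P_r'$. Use Step 2 to obtain $P_r$ within total variation distance $1/(16n_r)$ of $P_r'$.

The $P_r$ converge in $\|\cdot\|_*$ to a regular law $P_\infty$, and $\|P_\infty-P_r\|_*\le1/(100n_r)$. Under $P_\infty$, each of the above events has probability at least $3/4-1/16-1/100>1/2$. But $f_1=0$ under $P_\infty$, and $x^*$ is an atom. This contradicts consistency. ∎

*Proof of Theorem 4(a).* Apply Lemma 4 with $D=G$ and $\epsilon=\epsilon_n+d_n$, using Lemma 3(ii). Every $O_p$ bound used comes from Markov's inequality with constants depending only on $p$ and $B$, which gives uniformity. ∎

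*Proof of Theorem 4(b).* The upper bound follows from (a). For the lower bound it suffices to use a real response and a predictor in a plane. Put
$$\epsilon=\epsilon_n,\qquad M=\lfloor\epsilon^{-2\beta/(1+\beta)}\rfloor\le1/\epsilon,\qquad u'=u+\epsilon v,\qquad v'=v-\epsilon u .$$
Let $r_1,\dots,r_M,a,b$ be independent random signs, and let $S=\sum_jr_j$. Let $Q$ be the law of
$$u=\epsilon(S-r_M)+4a+8b,\qquad v=r_M+8\epsilon b,\qquad Y=ab\,r_M .$$
Averaging over $r_M$ shows that $E_Q(Y|u)=0$, and averaging over $a$ shows that $E_Q(Y|v)=0$. In the other coordinates,
$$u'=\epsilon S+4a+8b(1+\epsilon^2),\qquad v'=r_M-\epsilon^2(S-r_M)-4a\epsilon .$$
The residual $Y-abS/M=ab(r_M-S/M)$ has mean zero given $(S,a,b)$, and hence given $u'$. It also has mean zero given $v'$, which does not involve $b$.

Fix a smooth function $\chi$ supported in $[-2,2]$, with $\chi(t)=t$ on $[-1,1]$. Define
$$g(t)=\frac1{\epsilon M}\sum_{a,b=\pm1}ab\,\chi\{t-4a-8b(1+\epsilon^2)\}.$$
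Then $g(u')=abS/M$ under $Q$, so $\|g(u')\|_Q^2=1/M$. Also $\|g\|_W\le C/(\epsilon M)$, and $g(t)=0$ for $|t|\ge15$.

Let $Q_w$ have $Y=0$. It divides mass $(1+w)/2$ equally between $\pm(20,20)$, and mass $(1-w)/2$ equally between $\pm(20,-20)$. Put $P_0=(Q+Q_{w_0})/2$, with $w_0=-4\epsilon/25$. Under $P_0$, the predictor is centered, and
$$Euv=0,\qquad Ev^2>200,\qquad Eu^2-Ev^2=39.5+O(\epsilon).$$
Its scores are $u$ and $v$, so $m_{\mathcal A}=0$.

We perturb $P_0$ to a law $P_1$ satisfying
$$Eu'v'=(1-\epsilon^2)Euv-\epsilon(Eu^2-Ev^2)=0 .$$

- If $p<4$, mix $P_0$ with mass $1/n$ divided equally between $\pm(T,T)$, where $Y=0$. The equation holds for some $T\asymp(n\epsilon)^{1/2}=n^{1/p}$, so the $p$th moment stays bounded. The overlap $\int\min(dP_0^{\otimes2n},dP_1^{\otimes2n})$ is at least $(1-1/n)^{2n}\ge1/16$.
- If $p\ge4$, replace $w_0$ by a suitable $w_0+O(\epsilon)$. The Hellinger affinity of the two laws is $1-O(1/n)$. The overlap of the product laws is at least half their squared affinity, so it is again bounded away from zero.

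Under $P_1$, the scores are $u'$ and $v'$ divided by $(1+\epsilon^2)^{1/2}$, and both spacings exceed 1 for large $n$. Outside the support of $Q$, both $Y$ and $g(u')$ vanish. Thus $m_{\mathcal A}=g(u')$. Using either 0 or this function in the definition of $A$ gives
$$A(\gamma)\le\min\Big\{\frac1M,\ \frac{C\gamma}{(\epsilon M)^2}\Big\}\le C\gamma^\beta M^{-(1+\beta)}\epsilon^{-2\beta}\le4C\gamma^\beta .$$
So both laws belong to $\mathcal P(p,\beta,B)$ when $B$ is large enough.

Both laws dominate $Q/4$, and their targets are at distance $M^{-1/2}$ in $L^2(Q)$. For every sample, any estimate therefore has loss at least $M^{-1/2}/4\ge\epsilon^{\beta/(1+\beta)}/4$ under one of them. For at least one of the two laws, this happens with probability at least half the overlap. ∎

*Proof of Theorem 4(c).* Take $D=G$, and condition on the subjects $i>n$. Here $\Psi=\Psi^\circ$, $\|\Psi-\Phi\|_P=O_p(n^{-1/2})$, and $t=(1+\hat\lambda_1^2)/(n\gamma)=o_p(1)$. By linearity, $\hat\theta=\theta^{m}+\theta^{\varepsilon}$, where the two terms are the fits to $m(X_i)$ and to $Y_i-m(X_i)$.

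*The signal.* The minimizer $\theta_0$ defining $A(\gamma)$ satisfies $\|\theta_0\|^2\le B$ and $\|m-\theta_0\Phi\|_P^2\le B\gamma$. Lemma 2 with $V=m(X)$ therefore gives
$$\|m-\theta^m\Psi\|_P^2+\gamma\|\theta^m\|^2=O_p(\gamma).\tag{8}$$

*The noise.* Put $\Sigma=E(\Psi\otimes\Psi)$, $\Gamma_j=\sum_{i\le j}\Psi_i\otimes\Psi_i$ and $\Sigma_n=\Gamma_n/n$, where $\Psi_{n+1}$ denotes a further independent copy of $\Psi$. Then
$$E_1|\theta^\varepsilon|_\Psi^2\le\frac BnE_1\operatorname{tr}\{(\Sigma+\gamma)(\Sigma_n+\gamma)^{-2}\Sigma_n\}\le\frac BnE_1\operatorname{tr}\{(\Sigma+\Sigma_n)(\Sigma_n+\gamma)^{-1}\}.$$
The Sherman–Morrison formula and exchangeability give
$$E_1\operatorname{tr}\{\Sigma(\Sigma_n+\gamma)^{-1}\}=nE_1\langle\Psi_{n+1},(\Gamma_n+n\gamma)^{-1}\Psi_{n+1}\rangle\le(1+t)E_1\operatorname{tr}\{\Gamma_{n+1}(\Gamma_{n+1}+n\gamma)^{-1}\}.$$
For any orthogonal projection $\Pi$,
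$$\operatorname{tr}\{\Gamma_j(\Gamma_j+n\gamma)^{-1}\}\le\operatorname{rank}\Pi+\operatorname{tr}\{(I-\Pi)\Gamma_j\}/(n\gamma).$$
Consequently, for $\Pi$ depending only on the subjects $i>n$,
$$E_1|\theta^\varepsilon|_\Psi^2\le\frac{B(2+t)}n\big\{\operatorname{rank}\Pi+2\gamma^{-1}\|(I-\Pi)\Psi\|_P^2\big\}.\tag{9}$$
We construct a block diagonal $\Pi$, retaining the constant coordinate, for which the braces are $O_p(\gamma^{-1/4})$.

Since $\sum_kk\hat\delta_k\le\operatorname{tr}\hat G$, the $j$th largest spacing is at most $2j^{-2}\operatorname{tr}\hat G$. It follows that
$$\#\{k:\hat\delta_k^2>\gamma\}+\gamma^{-1}\sum_{\hat\delta_k^2\le\gamma}\hat\delta_k^2=O_p(\gamma^{-1/4}),\qquad \sum_k\hat\delta_k^{4/7}=O_p(1).$$
Set the $k$th block of $\Pi$ to zero if $\hat\delta_k^2\le\gamma$.

For the other $k$, put $Z=\hat\xi_k(X)$ and $\tau_k=(EZ^4)^{1/4}$. Note that $\sum_k\tau_k^4\le E\|X-\hat\mu\|^4=O_p(1)$. Let the $k$th block project on the span of $\varphi$ at the knots
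$$\pm\tau_k\{(J/j)^3-1\},\qquad j=1,\dots,J .$$
If $\tau_k=0$, this leaves no error. Otherwise, linear interpolation over an interval of length $w$ has error at most $w^{3/2}\|g''\|_2\le2w^{3/2}\|g\|_W$ for real $g\in W$. So $\varphi(Z)$ is within $2w^{3/2}$ of the span when $Z$ lies between adjacent knots at distance $w$. For these knots,
$$w\le48\tau_kJ^{-1}(1+|Z|/\tau_k)^{4/3}.$$
Beyond the outermost knots, the squared distance is at most $Z^2\le\tau_k^2J^{-6}(1+|Z|/\tau_k)^4$. The mean squared distance is thus at most $C(1+\tau_k)\tau_k^2J^{-3}$.

Choose $J=J_k=1+\lfloor(\hat\delta_k^2\tau_k^2/\gamma)^{1/4}\rfloor$. Block $k$ then contributes at most $C(1+\tau_k)J_k$ to the braces in (9). Hölder's inequality gives
$$\sum_k(\hat\delta_k\tau_k)^{1/2}\le\Big(\sum_k\hat\delta_k^{4/7}\Big)^{7/8}\Big(\sum_k\tau_k^4\Big)^{1/8}=O_p(1).$$
Hence the sum of these $J_k$ is $O_p(\gamma^{-1/4})$, as required.

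*Conclusion.* For $\gamma=n^{-4/5}$ we have $\gamma^{-1/4}/n=\gamma$. By (8) and (9),
$$\|\hat m-m\|_P^2+\gamma\|\hat\theta\|^2=O_p(\gamma).$$
Thus $\|\hat\theta\|=O_p(1)$ and $\|\hat\theta\Phi-m\|_P=O_p(n^{-2/5})$. Inequality (6), with $\epsilon=n^{-1/2}$, gives the same rate for $\sup_ks_kR_k$. All constants depend only on $B$. ∎
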